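# How many convex semidefinite programs are needed to solve a nonconvex one whose KKT points are globally optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishioka and Kanno introduced a class of nonconvex semidefinite programs (SDPs) in which the Karush–Kuhn–Tucker (KKT) conditions imply global optimality. We ask how many convex SDPs must be solved to reach accuracy $\varepsilon$ in this class. Bisection uses about $\log_2(1/\varepsilon)$. We show that $O(\sqrt{d\log(1/\varepsilon)})$ suffice as $\varepsilon\to0$, where $d$ is the dimension spanned by the derivatives of the constraint matrix with respect to the objective variable. No uniqueness, nondegeneracy, or constraint qualification is needed. For $d\ge2$, we prove a matching lower bound for deterministic methods that solve arbitrary SDPs of bounded size over the convex part of the feasible set. The lower bound already holds for the maximum of $d$ linear ratios on a polytope.

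**Keywords:** semidefinite programming, fractional programming, oracle complexity

**MSC 2020:** 90C22, 90C32, 90C60

## 1. Introduction

Fractional and quasiconvex programs are traditionally solved through convex subproblems. One ratio needs only one subproblem, by the Charnes–Cooper transformation [7]. For a maximum of ratios or a maximum generalized eigenvalue, the general-purpose method is bisection [1]. The Dinkelbach-type method of Crouzeix, Ferland, and Schaible [8] converges linearly. Its weighted and dual versions converge superlinearly under additional conditions [3, 5], and Gugat [12] gave a method for generalized fractional programs that is always superlinear. For one ratio, Wang, Chen, and Xia [21] recently showed that the best worst-case error after $k$ Dinkelbach subproblems is $\exp(-k\log k+O(k))$ in the absence of smoothness. To our knowledge, the worst-case number of convex subproblems has not been determined even for two ratios.

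Our starting point is the class of nonconvex SDPs of Nishioka and Kanno [18], which contains these problems. Its members resemble convex SDPs in that every KKT point is a global minimizer. We measure how far they are from convex SDPs by counting the convex SDPs needed to solve them.

We obtain the following results.

- Under quantitative versions of the assumptions of [18], $O(\sqrt{d\log(1/\varepsilon)})$ convex SDPs suffice for small $\varepsilon$. Thus a large budget of $k$ SDPs gives error $\exp(-\Omega(k^2/d))$, uniformly over the class.
- For $d\ge 2$, this order is optimal in both $d$ and $\varepsilon$. The lower bound allows arbitrary auxiliary variables and linear matrix inequalities of bounded size, and it allows the use of dual solutions.

These results count exact solutions of subproblems. They do not improve the arithmetic complexity of the interior-point methods for generalized eigenvalue problems in [6, 17].

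Section 2 states the assumptions, and Section 3 evaluates $d$ in applications. Sections 4 and 5 prove the upper and lower bounds. Section 6 lists remaining questions.

### Notation and definitions

- $\mathbb S^n$ is the space of symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. Convexity and concavity of matrix-valued maps refer to the order $\succeq$.
- $\mathbf 1$ is the all-ones vector, $e_i$ is the $i$-th unit vector, and $\Sigma=\{\lambda\in\mathbb R^d\mid\lambda\ge0,\ \mathbf 1^\top\lambda=1\}$.
- The accuracy is $\varepsilon\in(0,1/2]$, and $b=\log_2(1/\varepsilon)$.
- The volume and the centroid $c_G$ of a convex body $G$ are taken in its affine hull.

**Definition 1 (core).** For a convex body $G$ of dimension at most $d$, let
$$\operatorname{core}G=c_G+\frac{G-G}{4d^2}.$$

**Lemma 1.1.** *We have $\operatorname{core}G\subseteq G$. If an affine function $a$ is nonpositive at some point of $\operatorname{core}G$, then $\operatorname{vol}\{w\in G\mid a(w)\le0\}\ge\operatorname{vol}G/(2\mathrm e)$.*

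*Proof.* Assume $c_G=0$. The classical Minkowski–Radon inclusion $-G\subseteq dG$ gives $\operatorname{core}G\subseteq G/(2d)$. Let $a(w/(2d))\le0$ with $w\in G$. Then $G\cap\{a\le0\}$ contains
$$\frac{w}{2d}+\Big(1-\frac1{2d}\Big)\{w'\in G\mid a(w')\le a(0)\}.$$
By Grünbaum's theorem [11], a closed halfspace containing the centroid contains at least $1/\mathrm e$ of the volume. Finally, $(1-1/(2d))^d\ge1/2$. ∎

## 2. Problem setting

The problem studied in [18] is
$$\underset{x\in\mathbb R^m,\ y\in\mathbb R}{\text{minimize}}\quad y\qquad\text{subject to}\quad A(x,y)\succeq0,\quad B(x)\succeq0.\tag{P}$$
Here $A(\cdot,y)$ and $B$ are concave, and $A(x,\cdot)$ is differentiable and strictly increasing with respect to $\succ$ for every $x$ in $\mathcal C=\{x\mid B(x)\succeq0\}$. We do not need differentiability in $x$, but a complexity bound requires the following quantitative conditions.

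**Assumption 1.**

(a) $\mathcal C$ is compact, and (P) has an optimal solution $(x^*,y^*)$ with $y^*\in[0,1]$.

(b) On $\mathcal C\times[0,1]$, we have $I\preceq\partial_yA\preceq\kappa I$, and $\partial_yA$ takes values in a linear subspace $\mathcal L\subseteq\mathbb S^n$ of dimension $d$.

(c) On the same set, $\partial_yA$ is $\beta$-Lipschitz in $y$ in the spectral norm, where $\beta\ge1$.

The data $\kappa$, $\beta$, and $\mathcal L$ are known. The interval $[0,1]$ and the lower bound $I$ are normalizations. One can always take $\mathcal L=\mathbb S^n$. An *$\varepsilon$-solution* is a feasible point with $y\le y^*+\varepsilon$.

We call (P) a *pencil problem* if
$$A(x,y)=yM(x)-K(x)$$
with $M$ affine and $K$ convex. In this case $\partial_yA=M$, and (c) is automatic.

## 3. Applications

The four applications in [18] are pencil problems with affine $K$ and $B$. For them, all subproblems of Section 4 are linear SDPs.

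- In eigenfrequency optimization of a truss with $m$ bars, $M(x)$ is the mass matrix, and $d\le m+1$.
- In grasping force optimization with bounded forces, $M(x)$ has one scalar block for each finger. Hence $d$ is at most the number of fingers.
- In robust portfolio optimization, $d$ is at most the number of regimes, whatever the number of assets.
- In the network design problem, $M(x)$ is a multiple of a fixed matrix, so $d=1$.

## 4. Upper bound on the number of convex subproblems

### 4.1. Pencil problems

Let $G_0=\{D\in\mathcal L\mid I\preceq D\preceq2\kappa I\}$, and let $H_0$ be the orthogonal projection of $\{Z\succeq0\mid1\le\operatorname{tr}Z\le2\}$ onto $\mathcal L$. Both are $d$-dimensional convex bodies, and $M(\mathcal C)\subseteq G_0$. With $\Gamma=4\kappa$,
$$1\le\langle Y,D\rangle\le\Gamma\qquad(D\in G_0,\ Y\in H_0).\tag{1}$$

Given such $D$ and $Y$, we approximate $M$ by
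$$\widetilde M(x)=\frac{\langle Y,M(x)\rangle}{\langle Y,D\rangle}D$$
and consider, for a fixed $y\in\mathbb R$,
$$\underset{x\in\mathcal C,\ t\in\mathbb R}{\text{minimize}}\quad t\qquad\text{subject to}\quad A(x,y)+t\widetilde M(x)\succeq0.\tag{S}$$
The Charnes–Cooper substitution $\tau=\langle Y,D\rangle/\langle Y,M(x)\rangle$, $\bar x=\tau x$ turns the constraints into
$$\tau A(\bar x/\tau,y)+tD\succeq0,\quad \tau B(\bar x/\tau)\succeq0,\quad\langle Y,\tau M(\bar x/\tau)\rangle=\langle Y,D\rangle,\quad\tau\ge1/\kappa.\tag{2}$$
Perspectives preserve concavity and affinity, so (S) is one convex SDP.

Let $(x^+,t)$ solve (S). We have $t\le0$ exactly when $A(x,y)\succeq0$ for some $x\in\mathcal C$, and $t<0$ exactly when $A(x,y)\succ0$ for some $x\in\mathcal C$. Thus $t$ has the sign of $y^*-y$.

Moreover,
$$t=\min_{(\bar x,\tau)}\ \max_{Z\succeq0,\ \langle Z,D\rangle=1}-\langle Z,\tau A(\bar x/\tau,y)\rangle,$$
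where $(\bar x,\tau)$ ranges over the compact convex set given by the last three constraints of (2). By the minimax theorem [20], the first constraint has an optimal multiplier. After multiplying it by $\langle Y,D\rangle$, we obtain $Z\succeq0$ with
$$\langle Z,D\rangle=\langle Y,D\rangle,\qquad\langle Z,A(x,y)\rangle+t\langle Y,M(x)\rangle\le0\quad(x\in\mathcal C).\tag{3}$$
Solving (S) means computing $x^+$, $t$, and $Z$.

Taking $y=y^*$ in (3) and rescaling gives $Z^*\succeq0$ with $\operatorname{tr}Z^*=1$ and $\langle Z^*,A(x,y^*)\rangle\le0$ on $\mathcal C$. This is the kind of certificate on which the global optimality theorem of [18] rests. Fix one such $Z^*$, let $Y^*\in H_0$ be its projection, and put $D^*=M(x^*)\in G_0$.

The next lemma shows that the step from $y$ to $y+t$ can be inaccurate only if it reveals an error in $D$ as a guess of $D^*$, or in $Y$ as a guess of $Y^*$.

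**Lemma 4.1.** *Define linear functions on $\mathcal L$ by*
$$p(D')=\Gamma^{-2}\langle Z-Y,D'\rangle,\qquad q(Y')=\Gamma^{-2}\langle Y',\widetilde M(x^+)-M(x^+)\rangle.$$
*Then $p(D)=q(Y)=0$, $|p|\le1$ on $G_0$, and $|q|\le1$ on $H_0$. With $r=y^*-y$ and $r^+=r-t$,*
$$r^+<0\ \Rightarrow\ |r^+|\le\Gamma^3\,r\,p(D^*),\qquad r^+>0\ \Rightarrow\ |r^+|\le\Gamma^3\,r\,q(Y^*).$$

*Proof.* The two equalities follow from (3) and the definition of $\widetilde M$. For $D'\in G_0$ we have $D'\preceq2\kappa D$, so $0\le\langle Z,D'\rangle\le2\kappa\Gamma$. Together with (1), this shows that each of $p$ and $q$ is a difference of two numbers in $[0,1]$.

Since $A(x,y^*)=A(x,y)+rM(x)$, inequality (3) at $x^*$ gives
$$0\le\langle Z,A(x^*,y^*)\rangle\le-t\langle Y,D^*\rangle+r\langle Z,D^*\rangle=r^+\langle Y,D^*\rangle+\Gamma^2r\,p(D^*).$$
Pairing the constraint of (S) with $Z^*$ gives
$$0\le-r\langle Y^*,M(x^+)\rangle+t\langle Y^*,\widetilde M(x^+)\rangle=\Gamma^2r\,q(Y^*)-r^+\langle Y^*,\widetilde M(x^+)\rangle.$$
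By (1), $\langle Y,D^*\rangle\ge1$ and $\langle Y^*,\widetilde M(x^+)\rangle\ge1/\Gamma$. The two implications follow. ∎

We search for $D^*$ and $Y^*$ by cutting planes. The volume argument below is adapted from the low-regret cutting-plane method of Gollapudi et al. [10]. Learning a scaling from unsuccessful steps has also been used in smooth convex minimization [13, 15].

**Algorithm 1.** Set $h=\sqrt{b/d}$, $\theta=2^{-h}/\Gamma^3$, and $\eta=\theta/(4d^2)$. Start from $y=1/2$, $G=G_0$, and $H=H_0$. Repeat the following until $\lceil\sqrt{db}\rceil$ steps have been accepted.

1. With $D=c_G$ and $Y=c_H$, solve (S) at $y$ to obtain $t,p,q$. Solve (S) at $y+t$, and call its value $t'$. If $t=0$ or $t'=0$, an optimal solution of (P) has been found; stop.
2. If $t'<0$, let $F$ stand for $G$ and set $a=\operatorname{sgn}(t)p$. If $t'>0$, let $F$ stand for $H$ and set $a=\operatorname{sgn}(t)q$.
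3. If $\max_Fa\le\theta$, *accept* the step: replace $y$ by $y+t$. Otherwise *cut*: replace $F$ by $F\cap\{a\ge-\eta\}$.

Finally, solve (S) at $y+\varepsilon/2$ and return $(x^+,y+\varepsilon/2)$.

**Theorem 4.2.** *For a pencil problem satisfying Assumption 1, Algorithm 1 finds an $\varepsilon$-solution with at most*
$$16\sqrt{db}+14d\log_2(256d^2\kappa^3)+3$$
*convex SDPs.*

*Proof.* Let $(F_0,w^*)$ be $(G_0,D^*)$ or $(H_0,Y^*)$, according to the choice in step 2. Since $t$ and $t'$ have the signs of $r$ and $r^+$, Lemma 4.1 gives
$$a(c_F)=0,\qquad|a|\le1\text{ on }F_0,\qquad0<|r^+|\le\Gamma^3a(w^*)|r|.$$
In particular $a(w^*)>0$, so $a\ge-\eta$ on $(1-\eta)w^*+\eta F_0$. This set is therefore never cut. Hence $w^*\in F$ and $\operatorname{vol}F\ge\eta^d\operatorname{vol}F_0$ at all times.

In an accepted step, $a(w^*)\le\theta$, and so $|r^+|\le2^{-h}|r|$. After $\lceil\sqrt{db}\rceil$ such steps, $|y-y^*|\le\varepsilon/2$. The output is then an $\varepsilon$-solution.

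In a cut, some $v\in F$ has $a(v)>\theta$. At the point $c_F+(c_F-v)/(4d^2)$ of $\operatorname{core}F$ we have $a<-\eta$. By Lemma 1.1, the cut removes at least $1/(2\mathrm e)$ of the volume. Each of the two bodies is thus cut at most
$$\frac{d\ln(1/\eta)}{-\ln(1-1/(2\mathrm e))}\le\frac72\,d\,\big(h+\log_2(256d^2\kappa^3)\big)$$
times. Every round uses two SDPs, and one more is used at the end. ∎

**Remark 1.** If $d=1$, then $\widetilde M=M$, and one instance of (S) solves a pencil problem exactly. This is the classical case [7]. For $d\ge2$, the work of computing centroids is not counted. It involves only the two $d$-dimensional bodies and makes no use of $\mathcal C$.

### 4.2. The general case

**Theorem 4.3.** *Under Assumption 1, an $\varepsilon$-solution of (P) can be found with*
$$O\big(\sqrt{db}+d\log(2d\kappa)\log(2b)+\log(2\beta)\big)$$
*convex SDPs, where the implied constant is absolute.*

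*Proof.* Suppose that $y^*\in[l,u]\subseteq[0,1]$, with $L=u-l>0$. Minimize $y$ over $x\in\mathcal C$ and $S\in\mathcal L$ with $I\preceq S\preceq\kappa I$, subject to
$$A(x,l)+(y-l)S\succeq0,\qquad A(x,u)+(y-u)S\succeq0.\tag{4}$$
This is a pencil problem in $(x,S)$. Its matrix $M$ is $\operatorname{diag}(S,S)$, so it has the same $d$ and $\kappa$. Let $\tilde y$ be its optimal value.

For $y\in[l,u]$, an admissible $S$ satisfying (4) exists if and only if
$$\widehat A(x,y):=\frac{u-y}{L}A(x,l)+\frac{y-l}{L}A(x,u)\succeq0.$$
Indeed, necessity follows by combining the inequalities in (4) with these two weights. For sufficiency, take $S=(A(x,u)-A(x,l))/L$. In particular, $\tilde y\le u$. If (4) held with $y<l$, then $A(x,l)\succ0$, contradicting $y^*\ge l$. Hence $\tilde y\in[l,u]$.

On $[l,u]$, Assumption 1(c) gives $\|A-\widehat A\|\le\beta L^2/8$, and both maps have $y$-derivative at least $I$. Since $y^*$ and $\tilde y$ both lie in $[l,u]$, it follows that $|y^*-\tilde y|\le\beta L^2/8$.

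Rescale $[l,u]$ to $[0,1]$, divide (4) by $L$, and apply Theorem 4.2 with accuracy $\varepsilon'$. This locates $y^*$ in a subinterval of length at most $\varepsilon'L+\beta L^2/4$. If $\beta L\le2^{-2^j}$ and $\varepsilon'=2^{-2^j-1}$, the new length $L'$ satisfies $\beta L'\le2^{-2^{j+1}}$. This stage uses $O(\sqrt{d2^j}+d\log(2d\kappa))$ SDPs.

The condition for $j=0$ is reached by $\lceil\log_2(2\beta)\rceil$ bisection steps. Each solves $\min\{t\mid A(x,y)+tI\succeq0,\ x\in\mathcal C\}$. After the stages $0\le j<\lceil\log_2b\rceil$, the interval has length at most $\varepsilon$. One more bisection subproblem, at its upper end, gives an $\varepsilon$-solution. Summing the costs proves the claim. ∎

## 5. Optimality of the bound

Let $d\ge2$. We consider the problems
$$\underset{x=(f,g)\in\mathcal C}{\text{minimize}}\quad\max_{1\le i\le d}\frac{f_i}{g_i},\tag{5}$$
where $\mathcal C\subset\mathbb R^d\times(\mathbf 1+\Sigma)$ is a polytope and the optimal value lies in $[0,1]$. These are pencil problems with $A(x,y)=\operatorname{diag}(yg-f)$ and $\kappa=2$.

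A method knows $A$ and learns about $\mathcal C$ by solving convex SDPs. To allow homogenizations such as (2), we give it access to the cone
$$Q=\{\tau x\mid\tau\ge0,\ x\in\mathcal C\}.$$
The factor $\tau$ is a linear function of $z=\tau x$, so the constraint $z\in\mathcal C$ is also available.

**Definition 2 (query and reply).** A *query of size $s$* is a problem
$$\underset{w=(z,\,z_{\rm aux})}{\text{minimize}}\quad c^\top w\qquad\text{subject to}\quad E(w)\succeq0,\quad z\in Q,$$
with at most $s$ scalar variables, where $E$ is affine of order at most $s$. The coefficients are arbitrary real numbers. A *reply* is a KKT tuple, that is, a feasible $w$, a matrix $W\succeq0$, and a linear form $\ell$ nonnegative on $Q$, such that
$$c^\top(w'-w)=\langle E(w'),W\rangle+\ell(z')\qquad\text{for all }w'=(z',z'_{\rm aux}).\tag{6}$$
The two usual certificates also count as replies. One is a pair $(W,\ell)$ with the same sign conditions for which the right side of (6) is identically $-1$; we then put $z=0$. The other is a ray $w$ with $z\in Q$, $E(w)\succeq E(0)$, and $c^\top w<0$; we then put $\ell=0$.

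A method chooses queries adaptively and may submit only queries that admit a reply, as every linear program does. Whichever replies it receives, it must output a number in $[y^*,y^*+\varepsilon]$. Computation between queries is unrestricted.

**Theorem 5.1.** *There is an absolute constant $c_0$ with the following property. If a deterministic method solves every problem (5) to accuracy $\varepsilon$ with at most $N\ge1$ queries of size $s\ge2d$, then*
$$b\le\frac{10N^2}{d-1}+c_0Ns^3\log(N+s).$$

For (5), subproblem (2) is a linear program and a query of size $2d+1$, and the reply contains the multiplier $Z$. Theorems 4.2 and 5.1 therefore give the following.

**Corollary 5.2.** *Fix $d\ge2$ and $s\ge2d+1$. As $\varepsilon\to0$, the least worst-case number $N$ of queries for (5) satisfies*
$$(1-o(1))\sqrt{\tfrac{d-1}{10}\log_2\tfrac1\varepsilon}\ \le\ N\ \le\ (16+o(1))\sqrt{d\log_2\tfrac1\varepsilon}.$$
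*The same holds if $s$ grows with $b$, provided that $s\le b^{1/7}$.*

The proof of Theorem 5.1 uses a resisting oracle [16]. We show that, if one query were too informative on all remaining instances, its multiplier would grow exponentially with the optimal value. This is a quantitative form of the classical obstruction to convexifying a quasiconvex function [2, 9, 14]. An SDP of bounded size cannot have such multipliers, because they are semialgebraic.

### 5.1. Two auxiliary lemmas

Note that $1\le\lambda^\top g\le2$ and $\|g\|_\infty\le2$ for $\lambda\in\Sigma$ and $g\in\mathbf 1+\Sigma$.

**Lemma 5.3.** *Let $G\subseteq\mathbf 1+\Sigma$ and $H\subseteq\Sigma$ be $(d-1)$-dimensional convex bodies with centroids $g_0,\lambda_0$ and volumes at least $(2\mathrm e)^{-k}\operatorname{vol}\Sigma$. Put*
$$\delta_k=\frac{2^{-5k/(d-1)}}{128d^7}.$$
*There are $g_1=g_0+u$ and $\lambda_1=\lambda_0+v$ with $g_0\pm2u\in\operatorname{core}G$, $\lambda_1\in\operatorname{core}H$, and*
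$$\frac{(\lambda_0^\top g_1)(\lambda_1^\top g_0)}{(\lambda_0^\top g_0)(\lambda_1^\top g_1)}\ge1+\frac{\delta_k}4.\tag{7}$$

*Proof.* The denominator minus the numerator in (7) is the bilinear form
$$\Omega(v,u)=(\lambda_0^\top g_0)(v^\top u)-(\lambda_0^\top u)(v^\top g_0)$$
on $\mathbf 1^\perp$. In an orthonormal basis, its matrix is a rank-one perturbation of a multiple of the identity, with determinant $(\lambda_0^\top g_0)^{d-2}(d+1)/d\ge1$.

Choose $u_1,\dots,u_{d-1}\in G-g_0$ with the largest absolute determinant. By Cramer's rule, all points of $G-g_0$ have coordinates in $[-1,1]$ in this basis. The absolute determinant is thus at least $2^{-(d-1)}\operatorname{vol}G$. Choose $v_1,\dots,v_{d-1}\in H-\lambda_0$ likewise. By Hadamard's inequality and $\operatorname{vol}\Sigma\ge d^{-(d-1)}$, some $i,j$ satisfy
$$|\Omega(v_j,u_i)|\ge\frac{(\operatorname{vol}G\operatorname{vol}H)^{1/(d-1)}}{4\sqrt d}\ge32d^4\delta_k.$$
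Take $v=v_j/(4d^2)$ and $u=\pm u_i/(8d^2)$, with the sign for which $\Omega(v,u)\le-\delta_k$. The denominator in (7) is at most $4$. ∎

**Lemma 5.4.** *Let $\rho:[0,1]\to(0,\infty)$ satisfy $P(y,\rho(y))=0$, where $P$ is a nonzero real polynomial of degree at most $\Delta$. Let $h>0$ and $0<\gamma\le1$. If $\rho(y+h)\ge(1+\gamma)\rho(y)$ whenever $y,y+h\in[0,1]$, then $h\ge\gamma/(160\Delta^6)$.*

*Proof.* Write $P=\sum_ia_i(y)\rho^i$. The nonzero $a_i$ have at most $\Delta^2$ complex roots in total. Hence some subinterval of length $1/(2\Delta^2)$ has no real part of a root in its interior. Let $J$ be the concentric interval of length $1/(16\Delta^3)$. Every root is at distance at least $1/(8\Delta^2)$ from $J$. Thus each nonzero $|a_i|$ varies on $J$ by a factor of at most $(1+1/(2\Delta))^\Delta<2$.

At $y\in J$, the largest term of $P(y,\rho(y))$ is cancelled by the others. We can therefore label $y$ by a pair $i\ne j$ with
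$$\frac1\Delta\le\left|\frac{a_j(y)}{a_i(y)}\right|\rho(y)^{j-i}\le1.$$
At two points with the same label, the values of $\rho$ differ by a factor of at most $4\Delta$.

Let $\nu=\lceil4\Delta/\gamma\rceil\le5\Delta/\gamma$, so that $(1+\gamma)^\nu>4\Delta$. The points of an arithmetic progression in $J$ with difference $\nu h$ then have distinct labels. There are at most $2\Delta^2$ labels, so $2\Delta^2\nu h\ge1/(16\Delta^3)$. ∎

### 5.2. Proof of Theorem 5.1

Write
$$x_{y,g}=(yg,g),\qquad\psi_{y,\lambda}(f,g)=\lambda^\top(f-yg).$$
If $x_{y,g}\in\mathcal C$ and $\psi_{y,\lambda}\ge0$ on $\mathcal C$ for some $\lambda\in\Sigma$, then (5) has optimal value $y$. For a linear form $\ell(f,g)=\pi^\top f+\mu^\top g$, put $|\ell|=\|\pi\|_1$ and $\bar\pi=\mathbf 1^\top\pi$.

The validity of a reply depends on $\mathcal C$ only through the conditions that $z\in Q$ and that $\ell\ge0$ on $Q$. We record each reply by its pair $(z,\ell)$, and write $z=\tau x$.

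Let $\Delta=(N+s)^{O(s^3)}$ be the degree bound obtained in Step 5, which depends only on $N$ and $s$. Define
$$\xi_k=\frac{\delta_k}{2\cdot10^4\,d\,\Delta^6},\qquad\omega_0=\frac14,\qquad\omega_{k+1}=\frac{\xi_k^4\omega_k}{36}.$$
After $k$ replies $(z_j,\ell_j)$, we maintain a number $y_k$ and convex bodies $G\subseteq\mathbf 1+\Sigma$ and $H\subseteq\Sigma$ with these properties:

1. $[y_k-\omega_k,y_k+\omega_k]\subseteq[0,1]$, and both $(d-1)$-dimensional volumes are at least $(2\mathrm e)^{-k}\operatorname{vol}\Sigma$.
2. $\ell_i(z_j)\ge0$ for all $i,j\le k$.
3. $\ell_j(x_{y_k,g})\ge\omega_k|\ell_j|$ and $\psi_{y_k,\lambda}(z_j)\ge\omega_k\tau_j$ for all $j\le k$, $g\in G$, and $\lambda\in H$.

Initially, $y_0=1/2$, $G=\mathbf 1+\Sigma$, and $H=\Sigma$. Suppose the properties hold for some $k<N$, and fix the next query. Abbreviate
$$\omega=\omega_k,\quad\zeta=\omega_{k+1},\quad\xi=\xi_k,\quad\delta=\delta_k,\quad\sigma=\xi\omega.$$
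Note that $\xi\le1/(10d)$ and $\xi\le\delta/200$. Let $X=\{z_j/\tau_j\mid j\le k,\ \tau_j>0\}$, and take $g_0,g_1,\lambda_0,\lambda_1$ from Lemma 5.3.

**Step 1: test instances.** A *test* is a triple $(y,g,\lambda)$ with $|y-y_k|\le\omega/4$, $g\in\{g_0,g_1\}$, and $\lambda\in\{\lambda_0,\lambda_1\}$. Its polytope is the convex hull of $X$, the *apex* $x_{y,g}$, and the $2d$ *side points*
$$x_{y,g}+\frac\omega4\Big(\xi^2\mathbf 1\pm\big(e_i-(e_i^\top\lambda)\mathbf 1\big),\ 0\Big)\qquad(i=1,\dots,d).$$
The side points differ from the apex only in $f$, by at most $\omega/2$ in the maximum norm. The apex differs from $x_{y_k,g}$ in the same way. By properties 2 and 3, all earlier replies are valid for this polytope.

The function $\psi_{y,\lambda}$ is zero at the apex, equals $\xi^2\omega/4$ at the side points, and is at least $\omega/2$ on $X$. Hence the polytope is an instance of (5) with value $y$, and the query admits a reply for it.

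Call a reply $(z,\ell)$ to a test *harmless* if
$$\ell(x_{\hat y,\hat g})\ge\zeta|\ell|,\qquad\psi_{\hat y,\hat\lambda}(z)\ge\zeta\tau\tag{8}$$
for some $\hat g\in\operatorname{core}G$, $\hat\lambda\in\operatorname{core}H$, and $\hat y$ with $|\hat y-y_k|\le\omega/3$.

If some test has a harmless reply, we return it and set $y_{k+1}=\hat y$. We restrict $G$ and $H$ to the points satisfying the two inequalities (8). Lemma 1.1 gives the volume bounds. Property 2 holds because all $k+1$ replies are valid for the test polytope. The old inequalities in property 3 hold at $\hat y$ with $\omega/3\ge\zeta$ in place of $\omega$. Thus all three properties persist.

It remains to find a harmless reply. In Steps 2–5 we assume that no test has one, and derive a contradiction.

**Step 2: every reply is close to the apex and to its supporting form.** Let $(z,\ell)$ be a reply to the test $(y,g,\lambda)$.

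First take $\hat y=y-\zeta$ and $\hat\lambda=\lambda$. The second inequality in (8) holds because $\psi_{y,\lambda}(z)\ge0$. So the first fails throughout $\operatorname{core}G$, and
$$\ell(x_{y,\hat g})<3\zeta|\ell|\qquad(\hat g\in\operatorname{core}G).\tag{9}$$
Since $\ell(x_{y,g})\ge0$, we have $|\ell|>0$. Nonnegativity of $\ell$ at the side points and (9) give
$$|e_i^\top(\pi-\bar\pi\lambda)|\le\xi^2\bar\pi+\frac{\xi^4}3|\ell|\le2\xi^2|\ell|.$$
Hence $\|\pi-\bar\pi\lambda\|_1\le2d\xi^2|\ell|\le|\ell|/2$, and so $|\bar\pi|\ge|\ell|/2$. The middle expression above is nonnegative, which excludes $\bar\pi\le-|\ell|/2$. Therefore
$$\bar\pi\ge|\ell|/2>0,\qquad|\pi^\top\hat g-\bar\pi\lambda^\top\hat g|\le8d\xi^2\bar\pi\quad(\hat g\in\mathbf 1+\Sigma).\tag{10}$$

Next take $\hat y=y+4\zeta$, $\hat g=g$, and $\hat\lambda=\lambda$. By (10), $\pi^\top g\ge|\ell|/4$, so the first inequality in (8) holds. The second must fail, which gives
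$$0\le\psi_{y,\lambda}(z)<9\zeta\tau.$$
Thus $\tau>0$. As also $\ell\ne0$, the reply is a KKT tuple. Write $x=z/\tau$ as a convex combination of the generators of the test polytope. By the values of $\psi_{y,\lambda}$ found in Step 1, the total weight outside the apex is at most
$$\frac{9\zeta}{\xi^2\omega/4}=\xi^2.\tag{11}$$

**Step 3: comparison of two replies.** Let $(\tau x,\ell)$ and $(\tau'x',\ell')$ be replies to tests $(y,g,\lambda)$ and $(y',g',\lambda')$ with $|y'-y|=\sigma$.

The point $2g-g'$ lies in $\operatorname{core}G$. By (9) and (10),
$$\ell(x_{y,g'})=2\ell(x_{y,g})-\ell(x_{y,2g-g'})\ge-6\zeta\bar\pi.$$
Using (10) again, together with $6\zeta+8d\xi^2\sigma\le\xi\sigma$, we get
$$\ell(x_{y',g'})\ge\bar\pi T,\qquad T:=(y'-y)\lambda^\top g'-\xi\sigma.$$
At the side points of the second test, $\ell\ge\bar\pi T-|\ell|\omega/2\ge\bar\pi(T-\omega)$. The same bound holds on $X$, because $\ell\ge0$ there and $T\le\omega$. By (11),
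$$\ell(x')\ge\bar\pi(T-\xi^2\omega)=\bar\pi\big((y'-y)\lambda^\top g'-2\xi\sigma\big).\tag{12}$$

Both replies concern the same $c$ and $E$. Hence (6) gives $c^\top(w'-w)\ge\ell(z')$ and $c^\top(w-w')\ge\ell'(z)$, so that
$$\tau'\ell(x')+\tau\ell'(x)\le0.$$
Call $\rho=\bar\pi/\tau>0$ the *slope* of a reply. Let $y'=y+\sigma$, and apply (12) in both directions. We obtain
$$\frac{\rho'}\rho\ge\frac{\lambda^\top g'-2\xi}{\lambda'^\top g+2\xi}\ge(1-4\xi)\frac{\lambda^\top g'}{\lambda'^\top g}.\tag{13}$$

**Step 4: exponential growth of the slope.** Apply (13) along the tests
$$(y,g_0,\lambda_0),\quad(y+\sigma,g_1,\lambda_0),\quad(y+2\sigma,g_0,\lambda_1),\quad(y+3\sigma,g_0,\lambda_0).$$
The three fractions on the right of (13) multiply to the left side of (7).

Let $R$ be the set of pairs $(y,\rho)$ such that $|y-y_k|\le\omega/4$ and some reply to $(y,g_0,\lambda_0)$ has slope $\rho$. Its fiber over each such $y$ is a nonempty subset of $(0,\infty)$. Whenever $(y,\rho)$ and $(y+3\sigma,\rho')$ belong to $R$,
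$$\rho'/\rho\ge(1-12\xi)(1+\delta/4)\ge1+\delta/8.\tag{14}$$

**Step 5: the slope is semialgebraic.** We use quantifier elimination in the following form [19, Theorem 1.1]. Consider an existential formula over the reals with two free variables, $V$ quantified variables, and $U$ polynomials of degree at most two. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(2U)^{O(V)}$.

The set $R$ has such a description with $V=O(s^2)$ and $U=(N+s)^{O(s)}$:

- The conditions $E(w)\succeq0$ and $W\succeq0$ are expressed by Gram factorizations, and (6) by equating coefficients.
- The test polytope has at most $N+2d+1$ generators, each affine in $y$. We require $\ell\ge0$ at each of them.
- By Carathéodory's theorem, $z\in Q$ is a disjunction over choices of $2d$ generators. The same $2d$ weight variables serve for all choices.
- The slope is given by $\bar\pi=\rho\tau$.

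Let $P$ be the product of the nonzero polynomials in the resulting quantifier-free formula. Then $P$ vanishes on the boundary of $R$. Its degree is at most a number $\Delta=(N+s)^{O(s^3)}$ that does not depend on any coefficients.

For $y\in[y_k,y_k+\omega/4]$, let $\rho(y)$ be the infimum of the fiber of $R$. It is positive, by (14) applied from $y-3\sigma$. The point $(y,\rho(y))$ lies on the boundary of $R$, and (14) gives $\rho(y+3\sigma)\ge(1+\delta/8)\rho(y)$. After rescaling the interval to $[0,1]$, Lemma 5.4 yields
$$12\xi\ge\frac{\delta}{1280\Delta^6}.$$
This contradicts the definition of $\xi$. Hence a harmless reply exists, and the induction is complete.

**Step 6: two indistinguishable instances.** Suppose the method stops after $k\le N$ replies. Take $g\in G$, $\lambda\in H$, and $y=y_k\pm\omega_k/2$. By properties 2 and 3, all replies are valid for $\operatorname{conv}(X\cup\{x_{y,g}\})$, and $\psi_{y,\lambda}\ge0$ on this polytope. Its optimal value is therefore $y$. The same output must serve for both signs, so $\varepsilon\ge\omega_k\ge\omega_N$. Consequently,
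$$b\le2+\sum_{k=0}^{N-1}\log_2\frac{36}{\xi_k^4}=\sum_{k=0}^{N-1}\Big(\frac{20k}{d-1}+O\big(s^3\log(N+s)\big)\Big),$$
which proves the theorem. ∎

**Remark 2.** Some bound on the query size is necessary. Let $\varphi$ be the objective of (5), and let $p=2^{\lceil b\rceil}$. On $\mathcal C$, the convex function
$$\Phi(f,g)=\max_i\frac{\max(f_i,0)^p}{g_i^{p-1}}$$
satisfies $\varphi^p\le\Phi\le2\varphi^p$. Every minimizer of $\Phi$ thus has $\varphi\le2^{1/p}y^*\le y^*+\varepsilon$. By the standard repeated-squaring representation [4], with $u_{i,0}\ge f_i$ and $u_{i,j+1}g_i\ge u_{i,j}^2$, minimizing $\Phi$ is one query of size $O(db)$. For fixed $d$, the exponent $1/7$ in Corollary 5.2 therefore cannot be raised above $1$.

## 6. Conclusion

At high accuracy, the nonconvex SDPs of [18] that satisfy Assumption 1 can be solved with $O(\sqrt{d\log(1/\varepsilon)})$ convex SDPs. For $d\ge2$, this order is optimal in the model of Definition 2. In particular, one linear ratio needs one convex subproblem, whereas two ratios need $\Theta(\sqrt{\log(1/\varepsilon)})$.

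We have not optimized the constants, and the bound of Theorem 4.2 is below that of bisection only at very high accuracy. A practical version with inexact subproblems remains to be developed. It is also open whether the lower bound extends to randomized methods, or to subproblems that couple several copies of the feasible set.

## References

[1] A. Agrawal, S. Boyd, Disciplined quasiconvex programming, Optim. Lett. 14 (2020).

[2] R. J. Aumann, Values of markets with a continuum of traders, Econometrica 43 (1975).

[3] A. I. Barros, J. B. G. Frenk, S. Schaible, S. Zhang, A new algorithm for generalized fractional programs, Math. Program. 72 (1996).

[4] A. Ben-Tal, A. Nemirovski, Lectures on Modern Convex Optimization, SIAM, 2001.

[5] J. Borde, J.-P. Crouzeix, Convergence of a Dinkelbach-type algorithm in generalized fractional programming, Z. Oper. Res. 31 (1987).

[6] S. Boyd, L. El Ghaoui, Method of centers for minimizing generalized eigenvalues, Linear Algebra Appl. 188–189 (1993).

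[7] A. Charnes, W. W. Cooper, Programming with linear fractional functionals, Naval Res. Logist. Quart. 9 (1962).

[8] J.-P. Crouzeix, J. A. Ferland, S. Schaible, An algorithm for generalized fractional programs, J. Optim. Theory Appl. 47 (1985).

[9] B. de Finetti, Sulle stratificazioni convesse, Ann. Mat. Pura Appl. 30 (1949).

[10] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider, Contextual recommendations and low-regret cutting-plane algorithms, arXiv:2106.04819.

[11] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960).

[12] M. Gugat, A fast algorithm for a class of generalized fractional programs, Management Sci. 42 (1996).

[13] R. Jiang, Q. Jin, A. Mokhtari, Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence, COLT, 2023.

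[14] Y. Kannai, Concavifiability and constructions of concave utility functions, J. Math. Econom. 4 (1977).

[15] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, NeurIPS, 2023.

[16] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] Yu. Nesterov, A. Nemirovskii, An interior-point method for generalized linear-fractional programming, Math. Program. 69 (1995).

[18] A. Nishioka, Y. Kanno, A class of nonconvex semidefinite programming in which every KKT point is globally optimal, arXiv:2506.16739.

[19] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part III: quantifier elimination, J. Symbolic Comput. 13 (1992).

[20] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958).

[21] J. Wang, H. Chen, Y. Xia, Minimax-optimal root finding for monotone concave functions, arXiv:2612.46638.
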